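# Contextual Linear Optimization under Confounded Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline methods for contextual linear optimization (CLO) with partial feedback assume that past decisions used no unrecorded information about the costs. We ask how much such information can be tolerated, and find that the answer depends sharply on the feedback. Suppose a decision picks one of $K$ options in each of $L$ stages, logging is nominally uniform, and a logged decision carries at most $h$ nats of private information. The unavoidable regret per stage is of order $\min\{1,\sqrt{KLh}\}$ under bandit feedback, but only $\min\{1,\sqrt{Kh/L}\}$ under semi-bandit feedback. Standard semi-bandit scores miss this protection and can fail with one hidden bit. We recover it by induced empirical risk minimization with a sequentially weighted score. Our fast-rate regret bound allows misspecified policy classes, and its confounding term is minimax optimal. We then treat arbitrary staged decision sets and logging policies. For bandit feedback, we determine the unavoidable regret up to universal constants. For semi-bandit feedback, we determine the tolerable information up to a logarithmic factor and prove that this factor is necessary.

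## 1. Introduction

Many operational decisions minimize a linear cost whose coefficients must be predicted from contextual features. A routing platform predicts travel times before choosing a path, and a news site predicts clicks before filling a page. Contextual linear optimization (CLO) studies how to learn such decisions from historical data.

These data seldom contain the whole cost vector. Under *bandit feedback* they record the total cost of the chosen decision. Under *semi-bandit feedback* they record the cost of each chosen component. Hu, Kallus, Mao and Wu (2024) handle both cases by replacing the missing cost vector with a score and running induced empirical risk minimization (IERM). Their guarantees have the same form in the two cases, and both rest on ignorability: given the recorded context, logged decisions carry no information about mean costs.

In practice, a driver may have heard about an accident that the platform never recorded. For a choice between two treatments, one such hidden bit can reverse the comparison. A route, however, consists of many choices, and a limited amount of hidden information must be shared among them. This raises the question that we study: *how much private information can a logged decision carry before a good policy becomes unlearnable, and does the type of feedback matter?*

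Table 1 gives the answer for slates, where a decision picks one of $K$ options in each of $L$ stages. Longer decisions become more resistant to confounding under semi-bandit feedback and less resistant under bandit feedback. The two tolerances differ by a factor of $L^2$.

| Feedback | Unavoidable regret per stage | Information at which learning fails |
|---|---|---|
| Full | $0$ | never |
| Semi-bandit | $\min\{1,\sqrt{Kh/L}\}$ | $L/K$ |
| Bandit | $\min\{1,\sqrt{KLh}\}$ | $1/(KL)$ |

*Table 1. Slates with uniform nominal logging and $h$ nats of private information, up to universal constants.*

Our contributions are as follows.

- **A Score That Tolerates Confounding.** We show that one hidden bit can defeat the direct, inverse propensity and doubly robust semi-bandit scores, even with exact nuisance functions. Weighting each component by its probability *given the earlier part of the same decision* repairs this. No model of the confounder is needed, and the costs may be arbitrarily dependent.

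- **Optimal Fast Rates under Confounding and Misspecification.** We prove a regret bound for the resulting IERM policy in which private information is simply added to the statistical complexity. A lower bound shows that the confounding term is optimal in the information, the decision length, the coverage parameters and the margin exponent.

- **Limits for Every Logging Policy.** For bandit feedback, a variance-constrained linear program gives the unavoidable regret up to constants. For semi-bandit feedback, the tolerance equals, up to a necessary logarithm, the information needed to steer the logged decision away from a large set of components.

**Paper Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 constructs the score and Section 5 analyzes it. Section 6 covers general logging policies and bandit feedback. Section 7 concludes, and the Electronic Companion contains the remaining proofs.

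## 2. Related Literature

**Contextual Linear Optimization.** Elmachtoub and Grigas (2022) developed end-to-end learning for CLO, and Hu, Kallus and Mao (2022) proved fast rates under a margin condition. We build on the partial-feedback framework of Hu et al. (2024), and our proof of Theorem 1 follows their regret decomposition. Benslimane et al. (2026) and Qin and Zhang (2026) study online versions, where the learner chooses the decisions and confounding does not arise.

**Unobserved Confounding.** Sensitivity models bound confounding through odds ratios (Tan 2006, Kallus and Zhou 2021), divergences (Jin et al. 2022) or the entropy of the confounder (Jiang et al. 2023). Bonhomme and Weidner (2022) study estimators with minimal sensitivity in small divergence neighborhoods. Our model belongs to this family. Our question is how its consequences scale with the structure of the decision, including when the bound grows with $L$.

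Ranganath and Perotte (2018) and Wang and Blei (2019) proposed using many simultaneous treatments to infer a shared confounder. D'Amour (2019) showed that this does not generally identify effects on a scalar outcome, and Zheng et al. (2021) developed a corresponding sensitivity analysis. Our bandit lower bound is a quantitative result in this spirit.

The closest positive results concern grouped and panel data. Arkhangelsky and Imbens (2018) adjust for group confounders through sufficient statistics. Blackwell and Yamauchi (2021) estimate a unit's propensity fixed effect from its own long treatment history. We share their idea of letting the decision reveal the confounder. We require no exchangeability, fixed effect or mixing of the costs, and we obtain matching lower bounds.

**Sampling and Information-Theoretic Tools.** Weighting by conditional selection probabilities goes back to Raj (1956); see also Bojinov and Shephard (2019). Controlling bias through mutual information follows Russo and Zou (2020) and parallels the link between samplers and extractors (Zuckerman 1997). Chen, Valiant and Valiant (2020) design weights for worst-case values observed on a random subset of known law. In our problem that law may depend on the values. Section 6 also uses the minimax duality of Donoho (1994) and Juditsky and Nemirovski (2009), and Maurey's sampling argument (Pisier 1981). To our knowledge, the separation in Table 1 and the characterizations in Section 6 are new.

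## 3. Contextual Linear Optimization with Confounded Logs

The $d$ cost components are partitioned into stages $E_1,\dots,E_L$. The feasible set $\mathcal Z$ is the convex hull of a set $\mathcal Z^\angle\subseteq\{0,1\}^d$, each member of which selects exactly one component per stage. Paths in layered networks, assignments and rankings have this form. In the *slate* problem, each stage has $K\ge2$ components and all combinations are feasible. We identify a vertex with its support.

Given a context $X$, a decision $z$ costs $Y^\top z$, where $Y\in[-1,1]^d$. Let $f^*(x)=\mathbb E[Y\mid X=x]$. Logarithms are natural, and $C$ denotes a universal constant.

### 3.1. Background: IERM with Ignorable Logs

A predictor $f$ induces the policy $\pi_f(x)\in\arg\min_{z\in\mathcal Z^\angle}f(x)^\top z$, and a class $\mathcal F$ induces $\Pi=\{\pi_f:f\in\mathcal F\}$. Define the expected cost and the regret per stage by
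$$V(\pi)=\mathbb E[Y^\top\pi(X)],\qquad \operatorname{reg}(\pi)=\frac{V(\pi)-V(\pi_{f^*})}{L}.$$
Let $\tilde\pi^*$ minimize $V$ over $\Pi$. We assume that minimizers over $\Pi$ exist.

The data come from $n$ independent copies of $(X,Y,Z)$, with $Z\in\mathcal Z^\angle$. We observe $X$, $Z$ and $O_ZY$. Here $O_z=z^\top$ under bandit feedback and $O_z=\operatorname{diag}(z)$ under semi-bandit feedback. Given a score $\theta_i\in\mathbb R^d$ computed from observation $i$, IERM returns
$$\hat\pi\in\arg\min_{\pi\in\Pi}\frac1n\sum_{i=1}^n\theta_i^\top\pi(X_i).\tag{1}$$

For semi-bandit feedback, Hu et al. (2024) use the nuisance functions $e_j(x)=\mathbb P(Z_j=1\mid x)$ and $f_j^{\rm obs}(x)=\mathbb E[Y_j\mid Z_j=1,x]$. Their direct, inverse propensity and doubly robust scores have components
$$f_j^{\rm obs}(X),\qquad \frac{Z_jY_j}{e_j(X)},\qquad f_j^{\rm obs}(X)+\frac{Z_j(Y_j-f_j^{\rm obs}(X))}{e_j(X)}.\tag{2}$$

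### 3.2. Our Main Problem: Privately Informed Logs

The learner has a *nominal logging policy* $\mu(\cdot\mid x)$ on $\mathcal Z^\angle$. Actual decisions may depart from it in a way that depends on the costs.

**Assumption 1 (Information Budget).**
$$\mathbb E\,\mathrm{KL}\big(P_{Z\mid X,Y}\,\|\,\mu(\cdot\mid X)\big)=I(Y;Z\mid X)+\mathbb E\,\mathrm{KL}\big(P_{Z\mid X}\,\|\,\mu(\cdot\mid X)\big)\le h.$$

The mutual information measures confounding, and the second term measures error in the nominal policy. Suppose $\mu=P_{Z\mid X}$ and the logger uses a private signal $U$, with $Z$ independent of $Y$ given $(X,U)$. Then $h$ may be taken to be the entropy of $U$. A likelihood-ratio bound $P(z\mid x,y)\le\Gamma\mu(z\mid x)$ gives $h=\log\Gamma$.

We repeatedly use two standard inequalities, valid for any function $F$ and any law $Q$:
$$\mathbb E_\nu F\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F,\tag{3}$$
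$$I(Y;Z)\le\mathbb E\,\mathrm{KL}(P_{Y\mid Z}\|Q).\tag{4}$$

## 4. Induced Empirical Risk Minimization with Confounded Semi-Bandit Feedback

### 4.1. Failure of Marginal Weighting

**Example 1 (One Hidden Bit).** Take slates with $K=2$, no context, and all vertices as policies. Let $U$ be a fair sign. Given $U$, each stage independently selects option 1 with probability $1/2+U/4$. Option 1 costs $U/2-1/4$ and option 2 costs $U/2$, so option 1 is always better. Assumption 1 holds with $\mu=P_Z$ and $h=\log2$.

The mean of $U$ is $1/2$ when a given stage selects option 1, and $-1/2$ otherwise. All three scores in (2) therefore have mean $0$ for option 1 and $-1/4$ for option 2. As $n\to\infty$, IERM selects option 2 everywhere, and its total regret is $L/4$.

### 4.2. A Sequentially Weighted Score

In Example 1, the first few choices nearly reveal $U$, so the later choices are nearly unconfounded given the earlier ones. We exploit this without modeling $U$. Let $Z_{\le t}$ denote the choices in stages up to $t$, taken to be empty when $t\le0$.

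**Assumption 2 (Sequential Coverage).** There are an integer $1\le\tau\le L$ and a number $p>0$ such that, for every stage $t$ and every $j\in E_t$,
$$q_j:=\mu(Z_j=1\mid X,Z_{\le t-\tau})\ge p\quad\text{almost surely under }\mu.$$

The lag $\tau$ gives a path time to reach any edge. Uniform slates have $(\tau,p)=(1,1/K)$. Uniform paths through fully connected layers of $w$ nodes have $(\tau,p)=(2,1/w^2)$. Taking $\tau=L$ gives ordinary componentwise overlap. Our bounds depend on
$$\kappa=\frac{\tau}{pL}.$$

Fix any predictor $f$ with values in $[-1,1]^d$, such as $f=0$ or a model trained on separate data. Our score is
$$\theta_j=f_j(X)+\frac{Z_j}{q_j}\big(Y_j-f_j(X)\big).\tag{5}$$
Its error is $\theta_j-Y_j=(Y_j-f_j(X))(Z_j/q_j-1)$. Individual components can be badly biased. The next lemma shows that their biases share a single budget.

**Lemma 1.** *Under Assumptions 1 and 2, for every $a=a(X,Y)\in[-1,1]^d$ and $\lambda\in(0,1]$,*
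$$\Big|\mathbb E\sum_j a_j\Big(\frac{Z_j}{q_j}-1\Big)\Big|\le\lambda\,\mathbb E\|a\|_2^2+\frac{L\kappa h}{\lambda}.$$

**Remark 1 (Choice of $\mu$).** The nominal policy need not be estimated consistently. Suppose each logger follows some $\mu_\vartheta$, where $\vartheta\in[-1,1]^k$ depends arbitrarily on the context and on private information. Suppose every $\mu_\vartheta$ satisfies Assumption 2, and $\log\mu_\vartheta(z\mid x)$ is $cL$-Lipschitz in $\vartheta$ for the sup norm.

Let $\mu$ be the uniform mixture over a $1/(cL)$-net of size $N\le(cL+1)^k$. Then $\mu_\vartheta\le eN\mu$, so Assumption 1 holds with $h=1+k\log(cL+1)$. Assumption 2 also holds, because the conditional probabilities of a mixture are averages of those of its members. With $f=0$, score (5) then requires no nuisance estimation.

## 5. Theoretical Analysis

### 5.1. Preliminaries

Let $\rho(\pi,\pi')=\mathbb E\|\pi(X)-\pi'(X)\|_1/(2L)$ be the expected fraction of stages on which two policies differ.

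**Assumption 3 (Margin Condition).** For some $A\ge1$ and $\alpha\in[0,\infty]$, with $\beta=\alpha/(1+\alpha)$,
$$\rho(\pi,\pi_{f^*})\le A\operatorname{reg}(\pi)^\beta\qquad\text{for all }\pi\in\Pi.$$

This always holds with $\alpha=0$ and $A=1$, using the convention $0^0=1$. Exponents at $\alpha=\infty$ are understood as limits. Since $\rho(\pi,\pi_{f^*})\le\mathbb P(\pi(X)\ne\pi_{f^*}(X))$, the margin and uniqueness conditions of Hu et al. (2024, Lemma 3) imply Assumption 3 with the same $\alpha$.

For $\pi\in\Pi$, put
$$g_\pi=\frac{p}{4L}\,\theta^\top\big(\pi(X)-\tilde\pi^*(X)\big).$$
We verify below that $|g_\pi|\le1$. Writing $\mathbb E_n$ for the sample average, let $r>0$ be such that, with probability at least $1-\delta$,
$$|(\mathbb E_n-\mathbb E)g_\pi|\le r\Big(\sqrt{\mathbb Eg_\pi^2}+r\Big)\qquad\text{for all }\pi\in\Pi.\tag{6}$$
For finite $\Pi$, Bernstein's inequality permits $r^2=2\log(2|\Pi|/\delta)/n$. For infinite classes, (6) is the usual critical-radius bound (Wainwright 2019, Theorem 14.20; Hu et al. 2024, Lemma 2).

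### 5.2. Main Theorem

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\hat\pi$ solve (1) with score (5). Put $\epsilon=\kappa h+r^2/p$. With probability at least $1-\delta$,*
$$\operatorname{reg}(\hat\pi)\le\operatorname{reg}(\tilde\pi^*)+C\Big[(A\epsilon)^{\frac{1+\alpha}{2+\alpha}}+\sqrt{A\epsilon\operatorname{reg}(\tilde\pi^*)^\beta}+\epsilon\Big].$$

The learner needs to know neither $h$ nor the margin parameters. Confounding enters only through $\kappa h$, which is added to the statistical complexity and benefits from the margin in the same way.

For fixed $\tau$ and $p$, any budget $h=o(L)$ has a vanishing effect on regret per stage. This covers likelihood ratios as large as $\Gamma=e^{o(L)}$. In Example 1, we have $\kappa=4/L$, $\alpha=\infty$ and $A=4$. The limiting total regret thus falls from $L/4$ to $O(1)$.

The confounding term cannot be improved, even when the nominal policy is exactly right.

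**Theorem 2.** *Consider $m$ blocks in series, each consisting of $K\ge2$ parallel routes of $\tau$ edges. Let $\mu$ be uniform, so that $L=m\tau$ and Assumption 2 holds with $p=1/K$. For every $h>0$ and $\alpha\in[0,\infty]$, there are two laws with $P_{Z\mid X}=\mu$ that satisfy Assumptions 1 and 3, with $A=5$ and a common well-specified class of two policies. For every $n$ and every semi-bandit learner, one of these laws gives*
$$\mathbb E\operatorname{reg}(\hat\pi)\ge\tfrac18\min\{1,\kappa h\}^{\frac{1+\alpha}{2+\alpha}}.$$

### 5.3. Proof of Main Theorem

*Proof of Lemma 1.* Fix $(X,Y)$, and hence $a$, and first draw $Z$ from $\mu(\cdot\mid X)$. Define
$$W_t=\sum_{j\in E_t}\frac{a_jZ_j}{q_j},\qquad m_t=\sum_{j\in E_t}a_j,\qquad v_t=\sum_{j\in E_t}a_j^2.$$
Exactly one component of $E_t$ is selected. Therefore $|W_t|\le1/p$, and given $Z_{\le t-\tau}$, the variable $W_t$ has mean $m_t$ and second moment at most $v_t/p$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
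$$\mathbb E_\mu\big[e^{\lambda p(W_t-m_t)}\mid Z_{\le t-\tau}\big]\le e^{\lambda^2pv_t}.$$

Split the stages into residue classes modulo $\tau$. Within a class, the terms before stage $t$ are functions of $Z_{\le t-\tau}$, so the last inequality can be iterated. Hölder's inequality across the $\tau$ classes then gives
$$\log\mathbb E_\mu\exp\Big(\frac{\lambda p}{\tau}\sum_t(W_t-m_t)\Big)\le\frac{\lambda^2p}{\tau}\|a\|_2^2.$$

Apply (3) with $\nu=P_{Z\mid X,Y}$, average over $(X,Y)$, and divide by $\lambda p/\tau$. This proves one side of the bound. Replacing $a$ by $-a$ proves the other. ∎

*Proof of Theorem 1.* Fix $\pi\in\Pi$. Write $u=\pi(X)-\tilde\pi^*(X)$ and $\rho=\rho(\pi,\tilde\pi^*)$. Then $\mathbb E\|u\|_2^2=\mathbb E\|u\|_1=2L\rho$.

**Step I: Bias.** Lemma 1 with $a_j=u_j(Y_j-f_j(X))/2$ gives
$$\frac1L\big|\mathbb E\,u^\top(\theta-Y)\big|\le4\lambda\rho+\frac{2\kappa h}{\lambda}.\tag{7}$$

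**Step II: Second moment.** We have
$$|u^\top\theta|\le\|u\|_1+2\sum_j\frac{|u_j|Z_j}{q_j}\le\frac{4L}{p},$$
so $|g_\pi|\le1$. Lemma 1 with $a_j=|u_j|$ and $\lambda=1$ bounds the expectation of the sum by $4L\rho+L\kappa h$. Hence
$$\mathbb Eg_\pi^2\le\mathbb E|g_\pi|\le3p(\rho+\kappa h).\tag{8}$$

**Step III: Localization.** Bounds (7) and (8) hold for every $\pi$, so we may take $\pi=\hat\pi$. Let $x=\operatorname{reg}(\hat\pi)-\operatorname{reg}(\tilde\pi^*)\ge0$. Since $\mathbb E_ng_{\hat\pi}\le0$, on the event (6) we have
$$x\le4\lambda\rho+\frac{2\kappa h}{\lambda}+7\sqrt{(\rho+\kappa h)\frac{r^2}{p}}+\frac{4r^2}{p}\le8\Big(\lambda\rho+\frac\epsilon\lambda\Big).$$
Minimizing over $\lambda\in(0,1]$ gives $x\le16\sqrt{\rho\epsilon}+8\epsilon$. The triangle inequality and Assumption 3 give $\rho\le2A\operatorname{reg}(\hat\pi)^\beta$. Consequently,
$$x\le23\sqrt{A\epsilon}\,x^{\beta/2}+23\sqrt{A\epsilon\operatorname{reg}(\tilde\pi^*)^\beta}+8\epsilon.$$

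If the first term on the right is at least $x/2$, then $x\le(46^2A\epsilon)^{1/(2-\beta)}$. Otherwise, $x$ is at most twice the remaining terms. Finally, $1/(2-\beta)=(1+\alpha)/(2+\alpha)$. ∎

## 6. Extension: General Logging Policies and Bandit Feedback

We now drop Assumption 2. Let $\mu$ be any distribution on $\mathcal Z^\angle$ that does not depend on the context. Actual decisions may still depend on both $X$ and $Y$. For $h>0$, define the *irreducible regret*
$$\mathcal R(h)=\sup_{\Pi\text{ finite}}\ \limsup_{n\to\infty}\ \inf_{\hat\pi}\ \sup_P\Big\{\mathbb EV(\hat\pi)-\min_{\pi\in\Pi}V(\pi)\Big\}.$$
Here $P$ ranges over the laws satisfying Assumption 1, and the learner may return any policy with values in $\mathcal Z$. Every finite class of vertex-valued policies is an induced class, since $-\pi$ induces $\pi$. We write $\mathcal R_B$ for bandit feedback and $\mathcal R_S$ for semi-bandit feedback. With full feedback, the irreducible regret is zero.

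### 6.1. Bandit Feedback

Define
$$\Omega(h)=\max\big\{(z-z')^\top v:\ z,z'\in\mathcal Z^\angle,\ \|v\|_\infty\le1,\ \operatorname{Var}_\mu(Z^\top v)\le hL^2\big\}.$$

**Theorem 3.** *For every $\mathcal Z$, $\mu$ and $h>0$,*
$$\tfrac1{32}\Omega(h)\le\mathcal R_B(h)\le8\,\Omega(h).$$
*The lower bound uses only laws with $P_Z=\mu$.*

The lower bound uses a congestion level common to all components. A small correlation between this level and the decision is multiplied by $L$ in the total cost, where it can mask real differences between routes. The observed regression of total cost on $Z$ remains exactly linear, so testing the linear model does not reveal the problem.

We always have $\Omega(h)\ge\min\{1,\sqrt h\}\max_{z,z'}\|z-z'\|_1$. Thus, for every decision set and logging policy, one hidden bit forces a constant fraction of the largest possible regret. Combining Theorems 1–3 gives Table 1.

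**Corollary 1.** *For slates with uniform $\mu$, up to universal constants,*
$$\mathcal R_S(h)\asymp L\min\{1,\sqrt{Kh/L}\},\qquad\mathcal R_B(h)\asymp L\min\{1,\sqrt{KLh}\}.$$
*No other $\mu$ improves the order of $\mathcal R_B(h)$.*

### 6.2. Semi-Bandit Feedback

One way to defeat a semi-bandit learner is to keep the logged decision away from components that matter. Define the *blinding cost* of a set $S$, and its minimum at size $s$, by
$$H(S)=-\log\mathbb E_\mu e^{-|S\cap Z|},$$
$$H_s=\min\{H(S):|S|\ge s,\ S\subseteq z\setminus z'\text{ for some }z,z'\in\mathcal Z^\angle\}.$$
These quantities depend only on the decision set and the logging policy. The next theorem shows that no form of confounding is much cheaper than blinding.

**Theorem 4.** *For every $\mathcal Z$, $\mu$, $h>0$ and integer $1\le s\le\max_{z,z'}|z\setminus z'|$,*
$$\frac s8\min\Big\{1,\frac h{H_s}\Big\}\ \le\ \mathcal R_S(h)\ \le\ C\Bigg(s+L\sqrt{\frac{h\log(e+L/H_s)}{H_s}}\Bigg).$$
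*If $H_s=0$, the ratios are read as $+\infty$.*

Take $s=\lceil\varepsilon L\rceil$. A budget of $H_s$ forces regret of order $\varepsilon L$. A budget below $\varepsilon^2H_s/\log(e+L/H_s)$ permits regret $O(\varepsilon L)$.

The logarithm is absent for uniform slates with $K=2$, where both $H_{\lceil\varepsilon L\rceil}$ and the tolerable budget are of order $L$. In general it cannot be removed.

**Proposition 1.** *For every $\varepsilon\in(0,1)$, there are slate problems with $K=2$ and arbitrarily large $L$, and nominal policies $\mu$, such that*
$$H_{\lceil\varepsilon L\rceil}\ge\frac{\varepsilon}{25}\log L\qquad\text{and}\qquad\mathcal R_S\big(10\log(12/\varepsilon)\big)\ge\frac L8.$$

Taking $\varepsilon$ small shows that the logarithm in Theorem 4 cannot be replaced by any $o(\log L)$ factor.

**Remark 2 (Network Shape).** Length alone does not give protection. Consider monotone paths from the northwest to the southeast corner of a grid with $m\times m$ cells, where $m\ge3$ and $L=2m$. No path visits both the open northeast and the open southwest quadrant. Under any $\mu$, one of them is therefore avoided with probability at least $1/2$.

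That quadrant contains at least $m-2$ edges of one boundary path and none of the other. Hence $H_{m-2}\le\log2$ and $\mathcal R_S(\log2)\ge(m-2)/8$. A square grid is vulnerable to one bit under every logging policy, whereas a long, well-connected corridor of fixed width tolerates $o(L)$ bits.

## 7. Conclusions

Bandit and semi-bandit feedback support very different conclusions once ignorability fails. With total costs alone, one hidden bit always causes substantial regret. With component costs and sequential coverage, a change of weights lets IERM tolerate private information that grows with the length of the decision, at the optimal rate.

Some limitations remain. The budget $h$ is a sensitivity parameter and cannot be certified from the logs. Theorem 1 concerns exact IERM, not its surrogate relaxations. The upper bounds in Theorems 3 and 4 are large-sample statements, and we do not show that their weights can be computed efficiently. Theorem 4 locates the tolerable budget but does not give the exact regret at every $h$.

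# Electronic Companion

## EC.1. Omitted Proofs

### EC.1.1. Section 5 Omitted Proofs

*Proof of Theorem 2.* Put
$$b=\min\{1,\kappa h\},\qquad \Delta=\tfrac12b^{1/(2+\alpha)},\qquad w=b^{\alpha/(2+\alpha)}.$$
Let $X=1$ with probability $w$ and $X=0$ otherwise. Draw $Z\sim\mu$ independently of $X$. All edges of a route share the same cost. In every block, this cost is $0$ for route 2 and $1$ for routes $3,\dots,K$.

At $X=0$, route 1 has edge cost $-1$. At $X=1$, its edge cost is a random sign, independent across blocks given $Z$. Under the law $P_\sigma$, $\sigma=\pm1$, this sign has mean $0$ if $Z$ uses the route and mean $\sigma\Delta$ otherwise. The observations have the same distribution under both laws. Let $\Pi$ consist of their two optimal policies.

**Budget.** At $X=1$, apply (4) with $Q$ the law of independent signs of mean $\sigma\Delta$. Each use of route 1 contributes $-\frac12\log(1-\Delta^2)\le\Delta^2$. Since $\kappa=K/m$,
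$$I(Y;Z\mid X)\le\frac{wm\Delta^2}{K}=\frac{b}{4\kappa}\le h.$$

**Margin.** At $X=1$, route 1 has mean edge cost $\sigma\Delta(1-1/K)$. Every suboptimal route therefore loses at least $\Delta/2$ per edge. At $X=0$, it loses at least $1$. If a policy errs in a fraction $\rho_x$ of the blocks at context $x$, then
$$\operatorname{reg}(\pi)\ge w\rho_1\Delta/2+(1-w)\rho_0.$$
Because $w^{1-\beta}=(2\Delta)^\beta$, we have $w\rho_1\le(2\Delta w\rho_1)^\beta\le4\operatorname{reg}(\pi)^\beta$. Also, $(1-w)\rho_0\le\min\{1,\operatorname{reg}(\pi)\}\le\operatorname{reg}(\pi)^\beta$. Thus Assumption 3 holds with $A=5$.

**Regret.** At $X=1$, every route is suboptimal under at least one law. The two regrets per stage of any policy therefore sum to at least $w\Delta/2$. The learner's output has the same distribution under both laws, so one expected regret is at least $w\Delta/4=b^{(1+\alpha)/(2+\alpha)}/8$. ∎

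### EC.1.2. Supporting Lemmas for Section 6

For a law $Q$ of $(Y,Z)$, write
$$\mathcal I(Q)=\mathrm{KL}(Q\|Q_Y\otimes\mu)=I(Y;Z)+\mathrm{KL}(Q_Z\|\mu).$$
This functional is convex, by joint convexity of KL divergence. It vanishes at the *null law*, under which $Y=0$ and $Z\sim\mu$.

**Lemma EC.1.** *Suppose $Q_+$ and $Q_-$ satisfy $\mathcal I\le h$, induce the same law of $(Z,O_ZY)$, and have mean costs $v$ and $-v$. Then $\mathcal R(h)\ge(z-z')^\top v/2$ for all vertices $z,z'$.*

*Proof.* Use a constant context and $\Pi=\{z,z'\}$. The learner's mean decision $\bar z$ is the same under both laws. Its two expected regrets are at least $(\bar z-z')^\top v$ and $(z-\bar z)^\top v$. Add them. ∎

Call $Q$ *invisible* if $\mathcal I(Q)\le h$ and $\mathbb E_Q[O_ZY\mid Z]=0$. Let
$$D(h)=\sup\{(z-z')^\top\mathbb E_QY:\ z,z'\in\mathcal Z^\angle,\ Q\text{ invisible}\}.$$

**Lemma EC.2.** *Under either feedback type, $\mathcal R(h)\le4D(h)$.*

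*Proof.* **Step I: Weights.** Let $\mathcal M$ be the set of arrays $m_\zeta=\mathbb E_Q[Y\mathbb I\{Z=\zeta\}]$, indexed by $\zeta\in\mathcal Z^\angle$, that arise from laws with $\mathcal I(Q)\le h$. It is convex, and it is symmetric because $Y$ may be negated.

It is also compact. Unbiased random rounding of $Y$ to $\{\pm1\}^d$ preserves $m$ and cannot increase $\mathcal I$. Hence $\mathcal M$ is a linear image of a closed subset of a finite-dimensional simplex.

Fix $u=z-z'$. The minimax theorem for a bilinear function on two convex sets, one of them compact, gives
$$\inf_{(w_\zeta)}\max_{m\in\mathcal M}\sum_\zeta(u-O_\zeta^\top w_\zeta)^\top m_\zeta=\max_{\substack{m\in\mathcal M\\O_\zeta m_\zeta=0\ \forall\zeta}}u^\top\sum_\zeta m_\zeta\le D(h).$$
By symmetry, for every $\eta>0$ there are weights $w^u$ such that
$$\big|\mathbb E_Q[(w_Z^u)^\top O_ZY-u^\top Y]\big|\le D(h)+\eta\qquad\text{whenever }\mathcal I(Q)\le h.$$

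If $h<\mathcal I(Q)<\infty$, mix $Q$ with the null law, giving $Q$ weight $h/\mathcal I(Q)$. It follows that the bias under any $Q$ is at most $(D(h)+\eta)(1+\mathcal I(Q)/h)$.

**Step II: Policy selection.** Estimate $V(\pi)-V(\pi')$ by
$$\hat G(\pi,\pi')=\mathbb E_n\big[(w_Z^{\pi(X)-\pi'(X)})^\top O_ZY\big].$$
Conditioning on $X$ and using Assumption 1 bounds its bias by $2(D(h)+\eta)$. The summands are bounded and $\Pi$ is finite, so the expected maximal sampling error tends to zero uniformly in $P$.

Let $\hat\pi$ minimize $\max_{\pi'\in\Pi}\hat G(\pi,\pi')$ over $\Pi$. If every estimate has error at most $\xi$, then
$$V(\hat\pi)-V(\tilde\pi^*)\le\max_{\pi'}\hat G(\tilde\pi^*,\pi')+\xi\le2\xi.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

### EC.1.3. Section 6.1 Omitted Proofs

*Proof of Theorem 3.* **Upper bound.** Let $Q$ be invisible and put $v=\mathbb E_QY$. For $z$ in the support of $Q_Z$, we have $z^\top\mathbb E[Y\mid Z=z]=0$. Since $|z^\top Y|\le L$, Pinsker's inequality gives
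$$(z^\top v)^2\le2L^2\,\mathrm{KL}(Q_{Y\mid z}\|Q_Y).$$
Thus $\mathbb E_Q(Z^\top v)^2\le2L^2I(Y;Z)$.

Next, $\mu(z)\le2Q_Z(z)+2(\sqrt{\mu(z)}-\sqrt{Q_Z(z)})^2$, and these squared differences sum to at most $\mathrm{KL}(Q_Z\|\mu)$. Hence
$$\mathbb E_\mu(Z^\top v)^2\le4L^2I(Y;Z)+2L^2\,\mathrm{KL}(Q_Z\|\mu)\le4L^2h.$$
So $v/2$ is feasible in the definition of $\Omega(h)$, and $D(h)\le2\Omega(h)$. Apply Lemma EC.2.

**Lower bound.** Let $(v,z,z')$ attain $\Omega(h)$. Put
$$\bar v=v-\frac{\mathbb E_\mu Z^\top v}{L}\mathbf 1,\qquad t=\frac{Z^\top\bar v}{16L}.$$
Then $\|\bar v\|_\infty\le2$, $|t|\le1/8$, $\mathbb E_\mu t=0$ and $\mathbb E_\mu t^2\le h/256$.

Let $\phi(w)=2\cos^2(\pi w)\mathbb I\{|w|\le1/2\}$. Draw $Z\sim\mu$, and given $Z$ draw $W$ from the symmetric density
$$\psi_t(w)=\frac{\sqrt{\phi(w-t)\phi(w+t)}}{b_t},$$
where $b_t$ is the normalizing constant. Under $Q_\sigma$, set
$$Y=\frac{\sigma\bar v}{16}+(W-\sigma t)\mathbf 1.$$
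Since $|W-\sigma t|\le1/2$, these costs lie in $[-1,1]^d$. Their mean is $\sigma\bar v/16$. The observed total is $Z^\top Y=LW$ under both laws.

It remains to check the budget. We have $\|(\sqrt\phi)'\|_2^2=\pi^2$, so
$$b_t=1-\tfrac12\big\|\sqrt{\phi(\cdot-t)}-\sqrt{\phi(\cdot+t)}\big\|_2^2\ge1-2\pi^2t^2.$$
By Jensen's inequality and $|t|\le1/8$,
$$\mathrm{KL}\big(\psi_t\|\phi(\cdot-\sigma t)\big)\le\log\int\frac{\psi_t(w)^2}{\phi(w-\sigma t)}\,dw\le-2\log b_t\le60t^2.$$
The vector $Y$ is a function of $W-\sigma t$. Applying (4) to this variable with reference density $\phi$ gives $\mathcal I(Q_\sigma)\le60h/256\le h$.

Finally, $(z-z')^\top\bar v=\Omega(h)$, so Lemma EC.1 gives $\mathcal R_B(h)\ge\Omega(h)/32$. ∎

*Proof of Corollary 1.* For semi-bandit feedback, use Theorems 1 and 2 with $\alpha=0$ and $\kappa=K/L$. In Theorem 1, take $\delta=1/n$, and note that regret per stage never exceeds $2$.

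For bandit feedback, let $\mu$ be arbitrary and put $c=\min\{1,\sqrt{KLh}\}$. Independently in each stage, give one uniformly chosen component of $v$ the value $\pm c$ with a fair sign, and set the others to zero. The average of $\mathbb E_\mu(Z^\top v)^2$ over $v$ is $c^2L/K\le hL^2$. Some such $v$ is therefore feasible, and $\Omega(h)\ge cL$.

For uniform $\mu$, let $c_t$ be the range of $v$ on stage $t$. Then
$$\operatorname{Var}_\mu(Z^\top v)\ge\sum_t\frac{c_t^2}{2K}\ge\frac{(\sum_tc_t)^2}{2KL}.$$
Hence $\Omega(h)\le L\min\{2,\sqrt{2KLh}\}$. Apply Theorem 3. ∎

### EC.1.4. Section 6.2 Omitted Proofs

*Proof of Theorem 4.* **Lower bound.** We first show that $H_s\le s/2$. Choose two vertices and $s$ stages on which they differ. Their components in these stages form sets $S_1,S_2$ with $|S_1\cap Z|+|S_2\cap Z|\le s$. Jensen's inequality gives $H(S_i)\le\mathbb E_\mu|S_i\cap Z|$, which proves the claim.

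Let $S\subseteq z\setminus z'$ attain $H_s$, and let $\nu(\zeta)\propto\mu(\zeta)e^{-|S\cap\zeta|}$. Direct calculation gives
$$\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu|S\cap Z|=H_s.$$
Draw $Z\sim\nu$ and set $Y_j=0$ outside $S$. Given $Z$, let the costs in $S$ be independent signs, with mean $0$ on $Z$ and mean $\sigma/2$ off $Z$. The observations do not depend on $\sigma$.

By (4), $I(Y;Z)\le\frac12\log(4/3)\,\mathbb E_\nu|S\cap Z|$, so $\mathcal I\le H_s$. For $\sigma=1$,
$$(z-z')^\top\mathbb EY=\tfrac12\big(|S|-\mathbb E_\nu|S\cap Z|\big)\ge s/4.$$
Mix both laws with the null law, keeping weight $\min\{1,h/H_s\}$ on the originals, and apply Lemma EC.1.

**Upper bound.** Assume $H_s>0$. Let $Q$ be invisible and put $m_j(Z)=\mathbb E[Y_j\mid Z]$, so that $m_j(Z)=0$ for $j\in Z$. Fix $T=z\setminus z'$ and define
$$N(t)=\mathbb E\,|\{j\in T:m_j(Z)>t\}|.$$
Then $\sum_{j\in T}\mathbb EY_j\le\int_0^1N(t)\,dt$. We bound $N(t)$ by turning the biased components into a set that $Z$ nearly avoids.

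**Step I: A random set from repeated costs.** Fix $t\in(0,1]$ and $\ell\ge1$, and let $k=\lceil8\ell/t^2\rceil\le9\ell/t^2$. Given $Z$, draw $k$ independent cost vectors from $Q_{Y\mid Z}$. Let $\bar Y$ be their average, and put
$$S=\{j\in T:\bar Y_j>t/2\}.$$
By Hoeffding's inequality, given $Z$, each one-sided deviation of $\bar Y_j$ by $t/2$ has probability at most $e^{-kt^2/8}\le e^{-\ell}$. Therefore
$$\mathbb E|S|\ge N(t)/2,\qquad\mathbb E|S\cap Z|\le Le^{-\ell}.$$

**Step II: Its blinding cost.** Conditional independence and data processing give $I(S;Z)\le kI(Y;Z)$. Thus
$$\mathbb E\,\mathrm{KL}(Q_{Z\mid S}\|\mu)=I(S;Z)+\mathrm{KL}(Q_Z\|\mu)\le kh.$$
Apply (3) conditionally on $S$, with $F=-|S\cap Z|$. This gives $\mathbb EH(S)\le kh+Le^{-\ell}$.

Every $S\subseteq T$ satisfies $|S|\le s+LH(S)/H_s$, by the definition of $H_s$. Consequently,
$$N(t)\le2s+\frac{2L}{H_s}\Big(\frac{9\ell h}{t^2}+Le^{-\ell}\Big).$$

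**Step III: Integration.** Put $\Lambda=\log(e+L/H_s)$, $t_0=\sqrt{h/H_s}$ and $t_1=t_0\sqrt\Lambda$. For $t\ge t_1$, choose $\ell=\Lambda+2\log(t/t_0)$. The last display becomes
$$N(t)\le2s+20L\big(\Lambda+2\log(t/t_0)\big)\frac{t_0^2}{t^2}.$$
For $t<t_1$, use $N(t)\le L$. Integration gives
$$\sum_{j\in T}\mathbb EY_j\le2s+Lt_1+20L(t_1+2t_0)\le2s+61Lt_1.$$
The same bound applies to $-Y$ on $z'\setminus z$. Hence $D(h)\le4s+122Lt_1$, and Lemma EC.2 completes the proof. ∎

*Proof of Proposition 1.* Let $k$ be a sufficiently large multiple of $4$, and put $b=\lceil\sqrt{k\log(12/\varepsilon)}\rceil$. Index the stages by
$$j=(a,i,c)\in\{\pm1\}^k\times[k]\times[b].$$
Then $L=2^kkb$ and $\log L\le k$. Call the two options in each stage the *probe* and the *default*.

To define $\mu$, draw $U$ uniformly from $\{\pm1\}^k$ and $W_1,\dots,W_k$ uniformly from $\{1-b,\dots,2b\}$, all independently. Writing $\operatorname{dist}$ for Hamming distance, select the probe at stage $(a,i,c)$ exactly when
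$$\operatorname{dist}(a,U)-k/4+c=W_i.\tag{EC.1}$$

**Step I: Blinding is expensive.** Let $S$ contain at least $\varepsilon L$ components. At most $L/b$ probes are ever selected. If $S$ contains $\varepsilon L/2$ defaults, then $|S\cap Z|\ge\varepsilon L/2-L/b\ge k$ always, so $H(S)\ge k$.

Otherwise, $S$ contains $\varepsilon L/2$ probes. Call $a$ *good* if at least $\varepsilon kb/4$ of the probes $(a,\cdot,\cdot)$ lie in $S$. At least a fraction $\varepsilon/4$ of all $a$ are good. Let
$$\mathcal A=\{u:\text{no good }a\text{ has }|\operatorname{dist}(a,u)-k/4|\le b\}.$$
We claim that $\mathbb P(U\in\mathcal A)\le e^{-k/8}$. This is an approximate forbidden-distance statement in the spirit of Frankl and Rödl (1987), and we prove it directly.

For nonempty $B\subseteq\{\pm1\}^k$ and uniform $a$, let $m(B)=\mathbb E\operatorname{dist}(a,B)$. By the bounded differences inequality, each one-sided deviation of $\operatorname{dist}(a,B)$ by $t$ has probability at most $e^{-2t^2/k}$. If the claim fails, then $\mathbb P(\operatorname{dist}(a,\mathcal A)=0)>e^{-k/8}$, which forces $m(\mathcal A)<k/4$.

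A singleton has $m=k/2$. Adding the points of $\mathcal A$ one at a time, we obtain $B=B'\cup\{u\}\subseteq\mathcal A$ with $m(B)\le k/4<m(B')$. Outside an event of probability at most $3e^{-2b^2/k}<\varepsilon/4$,
$$\operatorname{dist}(a,B)\le k/4+b,\qquad\operatorname{dist}(a,B')\ge k/4-b,\qquad\operatorname{dist}(a,u)\ge k/4-b.$$
Some good $a$ satisfies all three inequalities. Its nearest point in $B$ contradicts the definition of $\mathcal A$, which proves the claim.

Given $U\notin\mathcal A$, fix a good $a$ with $|\operatorname{dist}(a,U)-k/4|\le b$. Each probe $(a,i,c)$ is selected with probability $1/(3b)$. These events are disjoint across $c$ and independent across $i$. Hence $|S\cap Z|$ is at least a sum of independent indicators with total mean at least $\varepsilon k/12$. It follows that
$$\mathbb E_\mu e^{-|S\cap Z|}\le e^{-k/8}+e^{-\varepsilon k/24}.$$
For large $k$, this gives $H(S)\ge\varepsilon k/25\ge(\varepsilon/25)\log L$.

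**Step II: Confounding is cheap.** Let $\mathbf e_i$ be the $i$th unit vector of $\mathbb R^k$, and define
$$\gamma_j=(a/\sqrt k,\ \mathbf e_i),\qquad\omega=(U/\sqrt k,\ 2W/k),\qquad t_j=\tfrac12+\tfrac{2c}{k}.$$
By (EC.1), $\gamma_j^\top\omega=t_j$ whenever the probe at stage $j$ is selected.

Under $Q_\sigma$, let $G=G_0+\sigma\omega$, where $G_0\sim N(0,I_{2k})$ is independent of $(U,W)$. Defaults cost $0$, and the probe at stage $j$ costs $\operatorname{sign}(\gamma_j^\top G-\sigma t_j)$. Every selected probe costs $\operatorname{sign}(\gamma_j^\top G_0)$, so the observations do not depend on $\sigma$.

The costs are a function of $G$, and $Z\sim\mu$ is a function of $(U,W)$. Data processing and (4) therefore give
$$\mathcal I(Q_\sigma)\le\tfrac12\mathbb E\|\omega\|_2^2\le\tfrac12+8b^2/k\le10\log(12/\varepsilon).$$

The two mean cost vectors are opposite, by symmetry of $G_0$. As $k\to\infty$, we have $\gamma_j^\top\omega\to0$ in probability and $t_j\to1/2$, both uniformly in $j$. Since $\gamma_j^\top G_0\sim N(0,2)$, every mean probe cost under $Q_+$ tends uniformly to
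$$-\mathbb P\big(|N(0,2)|<\tfrac12\big)<-\tfrac14.$$
Apply Lemma EC.1 to the all-default and all-probe decisions. This gives regret at least $L/8$. ∎
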